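# A Converse to Compressed Sensing for Deterministic Matrix Multiplication in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the deterministic complexity of approximating the product of two real $N\times N$ matrices. Our main tool is a converse to the Compressed Sensing (CS) method of Iwen and Spencer. Every algebraic computation tree, however adaptive or nonlinear, behaves on suitable inputs like a linear measurement of the product, and pays the border rank of that measurement. Together with an explicit algorithm, this determines the exponent of near-best sparse approximation of $AB$ in every entrywise $\ell_p$ norm, $1\le p\le 2$. With $N^\mu$ entries per column and a constant approximation factor, it is the exponent of multiplying an $N^\kappa\times N$ matrix by an $N\times N$ matrix, where $\kappa=\mu+(1-\mu)(2-2/p)$. In particular, the Frobenius guarantee for arbitrary products is as hard as full matrix multiplication. We also find the exponent of approximating every column when the columns decay by a power law. The lower bounds concern exact real arithmetic with inputs of unrestricted size.

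*Key words:* algebraic complexity, approximation algorithms, compressed sensing, Gelfand widths, matrix multiplication

## 1 Introduction

Let $\omega(\kappa)$ be the exponent of multiplying an $N^\kappa\times N$ matrix by an $N\times N$ matrix. Put $\omega=\omega(1)$, and let $\alpha$ be the largest $\kappa$ with $\omega(\kappa)=2$. Coppersmith [11] proved $\alpha>0.294$, and recent preprints give $\omega\le 9/4$ [23] and $\alpha\ge1/2$ [20,25].

Iwen and Spencer [19] used thin products to approximate square ones. They choose a CS matrix $\mathcal M$ with few rows, compute $(\mathcal MA)B$, and decode each column.

**Theorem 1 ([19])** *Fix $\beta<0.29462$. Suppose that the $l$-th largest entry of each column of $AB$ has magnitude at most $C2^{-\gamma l}$, and that $m,1/\gamma=O(N^\beta)$. Then $O(N^{2+\epsilon})$ operations deterministically produce an approximation to $AB$ whose Frobenius error is within a constant factor of the best possible with $m$ nonzero entries per column.*

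Exactly sparse products have since been studied in depth [1,4], and Graia [15] gives optimal deterministic algorithms for them. For products with an arbitrary tail, the algorithms of Pagh [24] and of Bringmann, Fischer and Nakos [6] need no decay hypothesis, but they are randomized. Cohen, Dahmen and DeVore [10] showed that no fixed matrix with $o(N)$ rows gives such a Euclidean guarantee for all vectors. That does not settle the matter for matrix products, because an algorithm sees all of $A$ and $B$ and need not take linear measurements.

In this paper we show that, for deterministic algorithms in exact real arithmetic, this extra freedom does not help. Theorem 5 extracts a linear measurement from an arbitrary algorithm. It has the following consequences.

1. Take any class of columns given by a continuous gauge, and any norm. If $k$ linear measurements are needed to recover one vector of the class, then recovering each column of $AB$ that lies in the class costs at least a constant times the border rank of a $k\times N$ by $N\times N$ product (Theorem 8).

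2. Let $1\le p\le2$ and $\delta\ge0$. Approximating an arbitrary product in $\ell_p$, within a factor $1+\Theta(N^\delta)$ of the best error achievable with $N^\mu$ entries per column, has exponent exactly $\omega(\kappa)$, where
$$\kappa=\mu+\max\{0,\ (1-\mu)(2-2/p)-2\delta\} \tag{1}$$
(Theorem 11). Thus the decay hypothesis in Theorem 1 can be dropped if and only if $\omega=2$. Likewise, the near-quadratic algorithms of [6,24] can be derandomized in this model if and only if $\omega=2$ (Corollary 12).

3. If every column decays like $l^{-\theta}$ with $\theta>1/2$, then approximating every column at the best $N^\mu$-term rate has exponent $\omega(\mu)$ for $\theta\ge1$, and $\omega(1-(1-\mu)(2\theta-1))$ for $\theta<1$ (Theorem 13).

The closest earlier result is Chen's theorem [9] that deterministically verifying $AB=C$ over the reals costs at least a constant times the border rank of matrix multiplication. That problem goes back to [8], and a barrier for a class of linear tests appears in [3]. As in [2,9], we bound ranks by differentiating along a computation path. However, an approximate product does not evidently solve verification: the zero matrix is an acceptable answer both for $AB=0$ and for a flat nonzero product. We also need the whole trade-off between accuracy and cost. Theorem 5 is similar in spirit to the reduction of streaming algorithms to linear sketches in [21], although the models and proofs are unrelated.

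## 2 Preliminaries

All matrices are real, $N\ge2$, and $n=\lfloor N/2\rfloor$. We write $A^j$ for the $j$-th column of $A$. Matrix norms $\|A\|_p$ are entrywise, so $\|A\|_2=\|A\|_{\rm F}$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

For a vector $v$, let $v^*_l$ be the magnitude of its $l$-th largest entry, and let $v_S$ be $v$ with the entries outside $S$ set to zero. Let $\sigma_m(v)_p$ be the $\ell_p$ distance from $v$ to the vectors with at most $m$ nonzero entries. For a matrix, $\sigma_m(A)_p$ is the $\ell_p$ distance to the matrices with at most $m$ nonzero entries in each column.

### 2.1 Compressed Sensing

A *gauge* is a continuous function $\varphi$ on $\mathbb R^N$ that is positive away from $0$ and satisfies $\varphi(av)=|a|\varphi(v)$. It defines the class $\mathcal X=\{v:\varphi(v)\le1\}$. Exponential decay is described by a gauge, and so is power-law decay:
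$$\varphi_\theta(v)=\max_l\ l^\theta v_l^*.$$
The *Gelfand width* of $\mathcal X$ in a norm $\|\cdot\|$ is
$$d^k(\mathcal X)=\inf_{\operatorname{codim}K\le k}\ \sup\{\|v\|:v\in K\cap\mathcal X\}.$$
For convex $\mathcal X$ this is, within a factor of two, the least worst-case error of recovery from $k$ linear measurements [10].

Our algorithm uses the following form of the extractors of Guruswami, Umans and Vadhan.

**Theorem 2 ([16])** *Let $s\le2^\nu$ be a power of two. There is a map $\mathrm{Ext}:\{0,1\}^\nu\times[d]\to[s]$, with $d=2^{O(\log^2\nu)}$ independent of $s$, that is computable in time polynomial in $\nu$ and has this property. If $T\subseteq[s]$ and $|T|\le s/32$, then fewer than $s$ strings $i$ satisfy $\mathrm{Ext}(i,y)\in T$ for more than $d/16$ values of $y$.*

Indeed, [16] constructs extractors with error $1/32$ and seed length $O(\log^2\nu)$ that output $\log_2s$ bits from any source of min-entropy $\log_2s$. The uniform distribution on $s$ offending strings would violate this.

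### 2.2 Computation Trees and Border Rank

A *computation tree* is a finite tree whose nodes do one of the following:

- form an affine combination of earlier values, with real coefficients;
- multiply, divide, or take a square root;
- branch on the sign of an earlier value.

The inputs are the entries of $A$ and $B$. Each leaf lists computed values as the entries of an output matrix $U$. The *cost* is the largest number of multiplications, divisions and square roots on a path. Affine operations and tests are free, so we may assume that no input causes an undefined operation.

Any deterministic algorithm using these operations, with bounded running time, unrolls into a tree whose cost is at most that time. We say that a problem has *deterministic exponent* $e$ if both of the following hold.

- Every tree solving it has cost $\Omega(N^e)$.
- For each $\epsilon>0$, a uniform deterministic algorithm solves it with $O(N^{e+\epsilon})$ operations in total.

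The *border rank* of a real trilinear form is the least $r$ for which it is a limit of sums of $r$ products of three linear forms. It is subadditive, and it does not increase under linear substitutions in the three arguments. Let $\underline R(a,b,c)$ be the border rank of $a\times b$ by $b\times c$ matrix multiplication. By Bini's theorem and the standard theory of exponents [5,7,22],
$$\underline R(\lceil N^\kappa\rceil,N,N)\ge N^{\omega(\kappa)}. \tag{2}$$
Splitting into blocks shows that changing $a,b,c$ by constant factors changes $\underline R(a,b,c)$ by at most a constant factor.

For a space $L$ of matrices with $n$ columns, let $\underline R(L)$ be the border rank of
$$(X,Y,\Lambda)\longmapsto\langle\Lambda,XY\rangle,\qquad \Lambda\in L,\quad Y\in\mathbb R^{n\times n}.$$
This measures the cost of taking the linear measurements $L$ of a product.

## 3 Extracting Measurements from an Algorithm

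We start with two facts from calculus. The first is a form of the derivative inequality [2].

**Lemma 3** *Consider a straight-line program made of affine operations and $r$ unary gates, at a point where all gates are smooth. Let $\ell_u$ be the differential of the argument of gate $u$. If $F$ is any linear combination of the computed values, then $D^2F$ lies in the span of the $r$ forms $\ell_u\otimes\ell_u$, and $D^3F$ has rank at most $3r$.*

*Proof.* If gate $u$ applies $\psi$ to the value $a$, then
$$D^2\psi(a)=\psi''\,\ell_u\otimes\ell_u+\psi'D^2a.$$
Induction gives the first claim.

Next, $D^3\psi(a)$ is the sum of $\psi'''\ell_u^{\otimes3}$, of $\psi'D^3a$, and of $\psi''$ times the three placements of $\ell_u$ against $D^2a$. By the first claim and induction, every third derivative lies in the linear space of tensors
$$\sum_u\left(\ell'_u\otimes\ell_u\otimes\ell_u+\ell_u\otimes\ell'_u\otimes\ell_u+\ell_u\otimes\ell_u\otimes\ell'_u\right),$$
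where the $\ell'_u$ are arbitrary linear forms. □

The second fact is classical in the study of developable surfaces; see [17].

**Lemma 4** *Suppose that the Hessian of a smooth function $\Psi$ has constant rank near $x_0$. Then $\nabla\Psi$ is constant near $x_0$ on the affine space $x_0+\ker\nabla^2\Psi(x_0)$.*

*Proof.* By the constant rank theorem, $\nabla\Psi$ maps a neighborhood of $x_0$ onto a manifold. Its fibers are connected manifolds with tangent spaces $\ker\nabla^2\Psi(x)$.

Along the fiber through $x_0$, the image of $\nabla^2\Psi(x)$ is the tangent space of the image manifold at the fixed point $\nabla\Psi(x_0)$. The Hessian is symmetric, so its kernel is also constant along this fiber. A connected manifold with constant tangent space is an open piece of an affine space. □

The next theorem makes no assumption about what the tree computes.

**Theorem 5** *Consider a computation tree of cost $t$ and a nonempty open set $\mathcal O\subseteq\mathbb R^{N\times n}$. There are $E_0\in\mathcal O$, a subspace $K\subseteq\mathbb R^{N\times n}$, and inputs $A(E,\lambda),B$ with product $[E\ \ 0]$, such that the following hold.*

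*(a) $\underline R(K^\perp)\le12t$.*

*(b) If an output entry stays bounded on $A(E_0,\lambda),B$ as $\lambda\to\infty$, then it converges on $A(E,\lambda),B$ for every $E\in E_0+K$, to a limit that does not depend on $E$.*

*Proof.* Using $4xy=(x+y)^2-(x-y)^2$, rewrite the tree so that each path has at most $3t$ nonlinear gates. Each gate is now a square, a reciprocal or a square root.

For $\xi=(X,Y,E)$, with $X,E\in\mathbb R^{N\times n}$ and $Y\in\mathbb R^{n\times n}$, give the tree the input
$$A=\begin{bmatrix}-\lambda X& Z\end{bmatrix},\qquad B=\begin{bmatrix}Y\\ I\end{bmatrix},\qquad Z=\lambda XY+E, \tag{3}$$
padded with zeros to size $N\times N$. The product is $[E\ \ 0]$.

*Step 1: choosing a path.* Let $\Omega$ be a connected open set of points $\xi$. Call a function of $(\xi,\lambda)$ *regular on $\Omega$* if, for large $\lambda$, it equals
$$\lambda^a g(\xi,\lambda^{-1/b}).$$
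Here $b$ is a positive integer, $ab$ is an integer, and $g$ is real analytic near $\Omega\times\{0\}$. Throughout, "large" is meant locally uniformly in $\xi$.

Sums and products of regular functions are regular. Expand $g$ in its last variable. Either the function vanishes for large $\lambda$, or we may choose $a$ so that its *leading coefficient* $h=g(\cdot,0)$ is not identically zero. If $h$ has no zero on $\Omega$, then the function eventually has the sign of $h$, its reciprocal is regular, and its square root is regular when $h>0$.

Start with $\Omega_0$ equal to the whole space, where the inputs are regular, and walk down the tree. List the values that do not eventually vanish, inputs included, as $F_1,F_2,\dots$. When $F_i$ appears, its leading coefficient $h_i$ is analytic on $\Omega_{i-1}$ and has a nowhere dense zero set. Let $\Omega_i$ be a component of
$$\{\xi\in\Omega_{i-1}:h_i(\xi)\ne0\}$$
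that contains a point with $E\in\mathcal O$.

On the current domain each test has a fixed outcome for large $\lambda$, and each new value is regular. We therefore reach a leaf, with a final domain $\Omega$ and values
$$F_i=\lambda^{a_i}G_i(\xi,\lambda),\qquad 1\le i\le M.$$
As $\lambda\to\infty$, each $G_i$ converges to $h_i$ on $\Omega$, together with all its derivatives in $\xi$.

*Step 2: finding the affine space.* Fix $X_0,Y_0$ so that the open set $\{E\in\mathcal O:(X_0,Y_0,E)\in\Omega\}$ is nonempty. For $E$ in this set and $c\in\mathbb R^M$, define
$$\Psi(E,c)=\sum_ic_ih_i(X_0,Y_0,E).$$
Choose $(E_0,c^0)$ where the Hessian of $\Psi$ has maximal rank, so that the rank is constant nearby. Write $\xi_0=(X_0,Y_0,E_0)$, and put
$$\mathcal H=\sum_ic^0_i\,\nabla_E^2h_i(\xi_0),\qquad L=\operatorname{im}\mathcal H+\operatorname{span}_i\nabla_Eh_i(\xi_0),\qquad K=L^\perp.$$

If $E'\in K$, then $(E',0)$ is in the kernel of $\nabla^2\Psi(E_0,c^0)$. The functions $h_i$ are among the coordinates of $\nabla\Psi$. By Lemma 4, they are all constant near $\xi_0$ on
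$$\Gamma=\{(X_0,Y_0)\}\times(E_0+K).$$

This extends to all of $\Gamma$ by induction on $i$. If $\Gamma\subseteq\Omega_{i-1}$, then $h_i$ is analytic on $\Gamma$, and hence equals the nonzero constant $h_i(\xi_0)$ there. Since $\Gamma$ is connected, $\Gamma\subseteq\Omega_i$.

Let $A(E,\lambda),B$ be (3) with $X=X_0$ and $Y=Y_0$. On $\Gamma$, each output either eventually vanishes or equals $(h_i(\xi_0)+o(1))\lambda^{a_i}$. This proves (b).

*Step 3: bounding the border rank.* Fix a large $\lambda$. Regard the path as a straight-line program in $(X,Y,Z)$, replacing square roots of eventually vanishing values by $0$. This program is smooth at the point corresponding to $\xi_0$.

For directions $\dot X,\dot Y,\dot E$, substitute
$$X=X_0+x\dot X,\qquad Y=Y_0+y\dot Y,$$
$$Z=\lambda X_0Y_0+E_0+\lambda x\dot XY_0+\lambda yX_0\dot Y+z\dot E.$$
This substitution is affine in $(x,y,z)$, and it gives
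$$E=Z-\lambda XY=E_0+z\dot E-\lambda xy\,\dot X\dot Y.$$
For a linear combination $G$ of the $G_i$, the chain rule at $x=y=z=0$ yields
$$\partial_x\partial_yG=G_{XY}[\dot X,\dot Y]-\lambda G_E[\dot X\dot Y], \tag{4}$$
$$\partial_x\partial_y\partial_zG=G_{XYE}[\dot X,\dot Y,\dot E]-\lambda G_{EE}[\dot X\dot Y,\dot E]. \tag{5}$$

Now $G$ is a linear combination of program values, and the three directions in $(X,Y,Z)$-space depend linearly on $\dot X$, $\dot Y$ and $\dot E$ respectively. So Lemma 3 applies to the left sides.

- With $G=\sum_ic_iG_i$, expression (4) is a trilinear form in $(\dot X,\dot Y,c)$ of rank at most $3t$.
- With $G=\sum_ic_i^0G_i$, expression (5) is a trilinear form in $(\dot X,\dot Y,\dot E)$ of rank at most $9t$.

Add the two forms, divide by $-\lambda$, and let $\lambda\to\infty$. The terms $G_{XY}$ and $G_{XYE}$ stay bounded, so they disappear. Hence
$$(\dot X,\dot Y,(\dot E,c))\longmapsto\Big\langle \mathcal H\dot E+\sum_ic_i\nabla_Eh_i(\xi_0),\ \dot X\dot Y\Big\rangle$$
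has border rank at most $12t$. The first entry of this inner product ranges linearly over all of $L$, which proves (a). □

We must now understand which spaces of measurements are cheap. Dimension alone is too crude, since the shape of a rectangular product affects its exponent. For a space $L$ of matrices with $n$ columns, define
$$L_j=\{\Lambda^j:\Lambda\in L,\ \Lambda^1=\dots=\Lambda^{j-1}=0\}.$$
Note that $\dim L=\sum_j\dim L_j$.

**Lemma 6** *If at least $b$ of the spaces $L_j$ have dimension at least $k$, then $\underline R(L)\ge\underline R(k,n,b)$.*

*Proof.* Let $J$ consist of $b$ such indices. A generic matrix $\Phi$ with $k$ rows maps each $L_j$, $j\in J$, onto $\mathbb R^k$. The map $\Lambda\mapsto(\Phi\Lambda)^J$ from $L$ to $\mathbb R^{k\times b}$ is then onto, because the columns can be prescribed one at a time in increasing order.

Substitute $X=\Phi^TX'$, and set the columns of $Y$ outside $J$ to zero. Then $\langle\Lambda,XY\rangle=\langle(\Phi\Lambda)^J,X'Y^J\rangle$, which is the required matrix multiplication. □

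**Lemma 7** *Let $K\subseteq\mathbb R^{N\times n}$ be a subspace and $1\le k\le N$. At least one of the following holds.*

*(i) $\underline R(K^\perp)\ge\underline R(k,N,N)/144$.*

*(ii) There is a subspace $\mathcal W\subseteq\mathbb R^n$ of dimension at least $n/2$ with this property. If $\mathcal V$ is the space of $N\times n$ matrices whose rows lie in $\mathcal W$, then $K\cap\mathcal V$ has codimension less than $kn/2$ in $\mathcal V$.*

*Proof.* Let $L=K^\perp$, and choose $\Phi\in\mathbb R^{k\times N}$ to maximize $r=\dim\Phi L$.

Suppose $r\ge kn/2$. Each $(\Phi L)_j$ has dimension at most $k$, so at least $n/4$ of them have dimension at least $k/4$. By Lemma 6,
$$\underline R(L)\ge\underline R(\Phi L)\ge\underline R(\lceil k/4\rceil,n,\lceil n/4\rceil).$$
Splitting the three dimensions into at most $4$, $3$ and $12$ blocks gives (i).

Suppose $r<kn/2$. We use a perturbation argument familiar from spaces of matrices of bounded rank [13]. Let $L'=\{\Lambda\in L:\Phi\Lambda=0\}$, which has codimension $r$ in $L$. We claim that $\Phi'\Lambda\in\Phi L$ for all $\Lambda\in L'$ and all $\Phi'\in\mathbb R^{k\times N}$.

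Suppose not, and take $\Lambda_1,\dots,\Lambda_r\in L$ whose images form a basis of $\Phi L$. For small $\epsilon\ne0$, the map $\Phi+\epsilon\Phi'$ sends $\Lambda_1,\dots,\Lambda_r,\Lambda/\epsilon$ to independent matrices. This contradicts the maximality of $r$.

Let $\mathcal W^\perp$ be the span of all rows of all members of $L'$. By the claim, $\Phi L$ contains every $k\times n$ matrix with rows in $\mathcal W^\perp$. Hence $k\dim\mathcal W^\perp\le r<kn/2$. Finally, $L'$ is orthogonal to $\mathcal V$, so $L$ imposes at most $r$ conditions on $\mathcal V$. □

We can now state the general converse to the CS method.

**Theorem 8** *Let $\mathcal X\subseteq\mathbb R^N$ be defined by a gauge, and let $\|\cdot\|$ be any norm. Suppose that a tree of cost $t$ satisfies, for all $A$, $B$ and $j$,*
$$(AB)^j\in\mathcal X\quad\Longrightarrow\quad\|(AB)^j-U^j\|\le\eta.$$
*If $d^{k-1}(\mathcal X)>\eta$, then $t\ge\underline R(k,N,N)/108$.*

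*Proof.* Choose $a<1$ with $a\,d^{k-1}(\mathcal X)>\eta$. Since $a\mathcal X$ is compact and the gauge is continuous, some open neighborhood $\mathcal N$ of $0$ satisfies $\mathcal N+a\mathcal X\subseteq\mathcal X$.

Apply Theorem 5 with $\mathcal O$ equal to the set of matrices whose columns lie in $\mathcal N$. The guarantee keeps the first $n$ output columns bounded at $E_0$. They therefore have a common limit $U_*$ on $E_0+K$.

Let $K^j=\{Z^j:Z\in K\}$. If $v\in K^j\cap a\mathcal X$, then both vectors $E_0^j\pm v$ are within $\eta$ of $U_*^j$, so $\|v\|\le\eta$. By the choice of $a$, the codimension of $K^j$ is at least $k$.

A matrix whose only nonzero column is the $j$-th, and lies in $(K^j)^\perp$, belongs to $L=K^\perp$. Thus $\dim L_j\ge k$ for every $j$. Lemma 6 gives
$$12t\ge\underline R(k,n,n)\ge\underline R(k,N,N)/9. \qquad\square$$

## 4 Approximating Matrix Products

For matching upper bounds we need a decoder that tolerates arbitrary tails. We adapt Indyk's extractor-based scheme [18], using median votes as in [19] and DeVore's polynomial hashing [12]. The resulting error bound has the form obtained with random matrices in [14].

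Let $\nu=\lceil\log_2N\rceil$, identify indices with $\nu$-bit strings, and put $Q=2^{11}\nu d=N^{o(1)}$, with $d$ as in Theorem 2.

**Lemma 9** *Let $s\le N$ be a power of two and let $q\ge2Q$ be a prime. There is an explicit binary matrix $\mathcal M$ with $(\nu+1)dsq^2$ rows, and a decoder that maps $\mathcal Mz$ to a sparse list $\hat z$ in time $sq^2N^{o(1)}$, with the following property. For every $z\in\mathbb R^N$ and every set $S$ with $|S|\le2s$,*
$$|\hat z_i-z_i|\le\eta:=\frac{Q\|z_{S^c}\|_1}{sq}$$
*holds for all but fewer than $s$ indices $i$.*

*Proof.* Let $f_i$ be the polynomial over $\mathbb F_q$ whose coefficients are the bits of $i$. Two distinct such polynomials agree at fewer than $\nu$ points.

For each $(y,x)\in[d]\times\mathbb F_q$, partition the indices into $sq$ buckets according to the pair $(\mathrm{Ext}(i,y),f_i(x))$. The matrix $\mathcal M$ records the sum of $z$ over each bucket. For each bit position, it also records the sum over the members having a $1$ in that position.

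Each bucket proposes an index. At each bit position it chooses the bit value whose partial sum has the larger magnitude. If the proposed index belongs to the bucket, the bucket votes for it, and the value of the vote is the bucket's sum. An index with more than $dq/2$ votes receives their median. All other indices receive $0$.

Let $\tau=\|z_{S^c}\|_1$. For $\beta\in[s]$, consider the pairs $(j,y)$ with $\mathrm{Ext}(j,y)=\beta$. Call $\beta$ *overloaded* if more than $128d$ of these pairs have $j\in S$, or if the sum of $|z_j|$ over the remaining pairs exceeds $64d\tau/s$. At most $s/32$ values of $\beta$ are overloaded. By Theorem 2, all but fewer than $s$ indices $i$ reach an overloaded value for at most $d/16$ seeds. Fix such an $i$.

Consider a seed for which $\mathrm{Ext}(i,y)$ is not overloaded. At most $128d\nu\le q/32$ values of $x$ put another member of $S$ in the bucket of $i$. The mean over $x$ of the mass of its other members outside $S$ is at most
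$$\frac{\nu}{q}\cdot\frac{64d\tau}{s}=\frac{\eta}{32}.$$
By Markov's inequality, at least $7/8$ of all the $dq$ buckets containing $i$ are *clean*, meaning that their other members have total mass at most $\eta$.

The sum over a clean bucket is within $\eta$ of $z_i$. If $i$ has more than $dq/2$ votes, most of them are clean, so their median is within $\eta$ of $z_i$. If $|z_i|>\eta$, every clean bucket votes for $i$. Hence an index $i$ without enough votes has $|z_i|\le\eta$. □

**Proposition 10** *Let $k\le N$ be a power of two. Using $N^{o(1)}$ products of a $k\times N$ by an $N\times N$ matrix, and $N^{2+o(1)}$ further operations, one can deterministically compute $V$ such that, for all $j$,*
$$\|(AB)^j-V^j\|_2\le4\,\sigma_k((AB)^j)_1/\sqrt k. \tag{6}$$

*Proof.* Start with $V=0$. For $s=k,k/2,\dots,1$, proceed as follows.

1. Choose a prime $q$ between $7Q(\nu+1)\sqrt{k/s}$ and twice that number. The matrix $\mathcal M$ of Lemma 9 then has $kN^{o(1)}$ rows.
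2. Compute $(\mathcal MA)B-\mathcal MV$, and decode each column.
3. Add the $3s$ largest entries of each decoded column to the corresponding column of $V$. If $3s\ge N$, add all of them.

The running time is as claimed. Fix a column $v$ of $AB$, and let $z$ be its current residual. For the analysis we maintain a set $S$ with $|S|\le2s$. Initially it holds the positions of the $2k$ largest entries of $v$.

In one round, let $S'$ be the exceptional set of Lemma 9, let $T$ be the set of positions updated, and let $z'=z-\hat z_T$. We have $|z_i'|\le\eta$ on $T\setminus S'$.

Since $|S\cup S'|\le|T|$, we can match the indices $i\in S\setminus(S'\cup T)$ to distinct indices $j\in T\setminus(S\cup S')$. For a matched pair,
$$|z_i'|=|z_i|\le|\hat z_i|+\eta\le|\hat z_j|+\eta\le|z_j|+2\eta.$$
Entries outside $S\cup S'\cup T$ are unchanged. The triangle inequality now gives, for $r=1$ and $r=2$,
$$\|z'_{S'^c}\|_r\le\|z_{S^c}\|_r+7s^{1/r}\eta,\qquad 7\eta\le\frac{\|z_{S^c}\|_1}{(\nu+1)\sqrt{ks}}.$$
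Use $S'$ as the next set $S$. There are at most $\nu+1$ rounds, and after the last one $S$ is empty.

Taking $r=1$ shows that $\|z_{S^c}\|_1\le e\,\sigma_{2k}(v)_1$ throughout. Taking $r=2$ then bounds the final residual by
$$\sigma_{2k}(v)_2+e\,\sigma_{2k}(v)_1/\sqrt k.$$
Finally, $\sigma_{2k}(v)_2^2\le v^*_{2k}\,\sigma_{2k}(v)_1\le\sigma_k(v)_1^2/k$, and $1+e<4$. □

Our main theorem follows from these ingredients.

**Theorem 11** *Fix $1\le p\le2$, $0\le\mu\le1$, $\delta\ge0$ and $\gamma>0$. Let $m=\lceil N^\mu\rceil$ and $D=1+\gamma N^\delta$. The problem of computing, for arbitrary real $A$ and $B$, a matrix $U$ with*
$$\|AB-U\|_p\le D\,\sigma_m(AB)_p \tag{7}$$
*has deterministic exponent $\omega(\kappa)$, with $\kappa$ given by (1). The algorithm returns at most $m$ nonzero entries per column and satisfies (7) in each column separately. The lower bound needs neither property.*

*Proof. Upper bound.* Let $k$ be the least power of two such that
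$$k\ge m\qquad\text{and}\qquad 12\,m^{1/p-1/2}N^{1-1/p}\le\gamma N^\delta\sqrt k.$$
Then $k=O(N^\kappa)$. Compute $V$ by Proposition 10, or take $V=AB$ if $k>N$. Keep the $m$ largest entries of each column of $V$.

Let $v$ and $w$ be corresponding columns of $AB$ and $V$, and let $S$ and $T$ hold the positions of their $m$ largest entries. Put $\Delta=v-w$. Match $S\setminus T$ with $T\setminus S$. A matched pair $i,j$ satisfies $|v_i|\le|v_j|+|\Delta_i|+|\Delta_j|$. Hence
$$\|v-w_T\|_p\le\sigma_m(v)_p+\|\Delta_T\|_p+\|\Delta_{S\setminus T}\|_p+\|\Delta_{T\setminus S}\|_p\le\sigma_m(v)_p+3m^{1/p-1/2}\|\Delta\|_2.$$
By (6) and Hölder's inequality, $\|\Delta\|_2\le4N^{1-1/p}\sigma_m(v)_p/\sqrt k$. This proves (7) in each column, and hence for the matrix.

*Lower bound.* Apply Theorem 5 to a tree of cost $t$ satisfying (7), with $\mathcal O=\mathbb R^{N\times n}$. Its outputs are bounded at $E_0$. So a single matrix $U_*$ satisfies
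$$\|E-U_*\|_p\le D\,\sigma_m(E)_p\qquad\text{for all }E\in E_0+K.$$
Put $E=E_0+aZ$, divide by $a$, and let $a\to\infty$. We obtain
$$\|Z\|_p\le D\,\sigma_m(Z)_p\qquad\text{for all }Z\in K. \tag{8}$$

Set
$$k=\max\left\{m,\ \left\lfloor \frac{m^{2/p-1}N^{2-2/p}}{13D^2}\right\rfloor\right\}=\Theta(N^\kappa).$$
It suffices to exclude case (ii) of Lemma 7. Case (i), Theorem 5(a) and (2) then give $t=\Omega(N^{\omega(\kappa)})$.

Assume (ii). Let $P$ be the orthogonal projection of $\mathcal V$ onto the orthogonal complement of $K\cap\mathcal V$ in $\mathcal V$. Then $\operatorname{tr}P<kn/2$.

The matrices of $\mathcal V$ supported on any given $m$ rows form a space of dimension at least $mn/2$. If $k=m$, one of them is nonzero and belongs to $K$. This contradicts (8).

Suppose $k>m$. The space $\mathcal V$ is an orthogonal sum of $N$ copies of $\mathcal W$, one for each row. Choose the $m$ rows contributing least to $\operatorname{tr}P$. Let $H$ be a standard Gaussian element of the sum of these $m$ copies. Then
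$$\mathbb E\|PH\|_{\rm F}^2\le\frac{mkn}{2N}. \tag{9}$$

The matrix $Z=H-PH$ belongs to $K$. Since $H$ has only $m$ nonzero rows, $\sigma_m(Z)_p\le\|PH\|_p$. Thus (8) gives
$$\|H\|_p\le(D+1)\|PH\|_p\le2D\,(Nn)^{1/p-1/2}\|PH\|_{\rm F}. \tag{10}$$

The entries of $H$ are centered Gaussians. Their variances are at most $1$ and sum to at least $mn/2$. Because $p\le2$, it follows that
$$\mathbb E\|H\|_p^p\ge(2/\pi)^{p/2}\,mn/2.$$
Raise (10) to the power $p$, take expectations, and use (9) with Jensen's inequality. This yields
$$\sqrt{2/\pi}\,(mn/2)^{1/p}\le2D\,(Nn)^{1/p-1/2}\left(\frac{mkn}{2N}\right)^{1/2}.$$
Rearranging gives $k\ge m^{2/p-1}N^{2-2/p}/(4\pi D^2)$. Since $4\pi<13$, this contradicts the choice of $k$. □

For $p=2$ and constant $D$, the exponent is $\omega$ for every $m$. In fact a much weaker guarantee is already this hard. Let $C_{-b}$ denote a matrix $C$ with its $b$ largest entries set to zero.

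**Corollary 12** *Fix $D\ge1$. Computing, for arbitrary real $A$ and $B$, a matrix $U$ with*
$$\|AB-U\|_\infty\le D\,\|(AB)_{-1}\|_{\rm F}$$
*has deterministic exponent $\omega$.*

*Proof.* Exact multiplication gives the upper bound. For the lower bound, the argument leading to (8) gives $\|Z\|_\infty\le D\|Z_{-1}\|_{\rm F}$ for all $Z\in K$.

Let $P$ be the orthogonal projection onto $L=K^\perp$. For a matrix unit $I_{ij}$, put $a=\|PI_{ij}\|_{\rm F}\le1$. Taking $Z=I_{ij}-PI_{ij}$ gives $1-a^2\le Da$, so $a\ge1/(D+1)$.

Summing $a^2$ over all matrix units gives $\dim L\ge cNn$, where $c=(D+1)^{-2}$. Hence at least $cn/2$ of the spaces $L_j$ have dimension at least $cN/2$. Now apply Lemma 6 and (2). □

The randomized algorithms of [6,24] achieve $\|AB-U\|_\infty\le b^{-1/2}\|(AB)_{-b}\|_{\rm F}$, in near-quadratic time for $b\le N$. Corollary 12 applies to this guarantee for every $b\ge1$.

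We finish by returning to the setting of Theorem 1, in which every column is promised to be compressible, and replacing exponential decay by a power law. The best $m$-term Euclidean error over the class $\{\varphi_\theta\le1\}$ is $O(m^{1/2-\theta})$.

**Theorem 13** *Fix $\theta>1/2$ and $0<\mu\le1$, and let $m=N^\mu$. Under the promise that $\varphi_\theta((AB)^j)\le1$ for all $j$, consider the problem of computing $U$ with*
$$\|(AB)^j-U^j\|_2\le m^{1/2-\theta}\qquad\text{for all }j.$$
*Its deterministic exponent is $\omega(\kappa)$, where $\kappa=\mu$ if $\theta\ge1$, and $\kappa=1-(1-\mu)(2\theta-1)$ if $\theta<1$.*

*Proof.* If $\varphi_\theta(v)\le1$, then $\sigma_k(v)_1=O(k^{1-\theta})$ for $\theta>1$, and $\sigma_k(v)_1=O(N^{1-\theta}\log N)$ for $\theta\le1$. Proposition 10 with $k=N^{\kappa+o(1)}$ gives the upper bound. If this $k$ exceeds $N$, multiply exactly.

For the lower bound, note that $\varphi_\theta(u+v)\le2^\theta(\varphi_\theta(u)+\varphi_\theta(v))$. Apply Theorem 5 with $\mathcal O$ equal to the set of matrices whose columns have gauge below $2^{-\theta-1}$.

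If $Z\in K$ has all columns of gauge at most $2^{-\theta-1}$, then both $E_0+Z$ and $E_0-Z$ satisfy the promise. They share a limiting output, so each column of $Z$ has norm at most $m^{1/2-\theta}$. By homogeneity,
$$\max_j\|Z^j\|_2\le2^{\theta+1}m^{1/2-\theta}\max_j\varphi_\theta(Z^j)\qquad\text{for all }Z\in K. \tag{11}$$

Let $m'=\lfloor cm\rfloor$, where $c>0$ is a small constant depending on $\theta$, and let $N$ be large. For a suitable $k=\Theta(N^\kappa)$, we show that case (ii) of Lemma 7 gives a matrix $Z\in K$ with
$$\max_j\|Z^j\|_2\ge\sqrt{m'}/8,\qquad\max_j\varphi_\theta(Z^j)\le2(2m')^\theta. \tag{12}$$
For small $c$ this contradicts (11). Case (i) then holds, and the lower bound follows.

*Case $\theta\ge1$.* Take $k=m'$. The members of $K\cap\mathcal V$ supported on the first $2k$ rows form a space of dimension at least $kn/2$. Let $Z$ be an extreme point of its intersection with the cube $\|Z\|_\infty\le1$. At least $kn/2$ entries of $Z$ equal $\pm1$, since otherwise $Z$ could be perturbed in both directions. This gives (12).

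*Case $\theta<1$.* Take $k=\lfloor N^{2-2\theta}m'^{\,2\theta-1}/128\rfloor$, so that $k\le N/128$. Define $P$ as in the proof of Theorem 11. Let $w_j$ be the orthogonal projection of the unit vector $e_j$ onto $\mathcal W$. Then
$$\sum_j\|w_j\|_2^2\ge n/2,\qquad\sum_j\sum_i\|P(e_iw_j^T)\|_{\rm F}^2=\operatorname{tr}P<kn/2.$$
At least $n/3$ indices $j$ have $\|w_j\|_2^2\ge1/4$, and fewer than $n/4$ have inner sum greater than $2k$. Fix $j$ with $\|w_j\|_2^2\ge1/4$ and inner sum at most $2k$.

Let $I$ index the $m'$ smallest terms of that inner sum. Averaging over signs gives a matrix $H=\sum_{i\in I}\pm e_iw_j^T$ with
$$\|PH\|_{\rm F}^2\le2m'k/N\le m'/64.$$
All entries of $H$ have magnitude at most $1$. Its $j$-th column has $m'$ entries of magnitude $\|w_j\|_2^2\ge1/4$. Thus $Z=H-PH\in K$ satisfies $\|Z^j\|_2\ge\sqrt{m'}/8$. For every column $l$,
$$\varphi_\theta(Z^l)\le\|Z^l\|_{1/\theta}\le m'^{\,\theta}+N^{\theta-1/2}\sqrt{2m'k/N}\le2m'^{\,\theta}.$$
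This gives (12) again. □

## 5 Discussion

We have shown that measuring and decoding achieves the optimal deterministic exponent for the problems of Theorems 11 and 13. In both, $O(N^{2+\epsilon})$ operations suffice for every $\epsilon>0$ exactly when $\kappa\le\alpha$.

For example, take a constant approximation factor and $N^{o(1)}$ entries per column. Near-quadratic time is possible for $p<2/(2-\alpha)$ and impossible for $2/(2-\alpha)<p\le2$. The bound $\alpha\ge1/2$ places every $p<4/3$ on the fast side. It also allows near-quadratic recovery at the best $\sqrt N$-term rate whenever the columns decay at least as fast as $1/l$.

Our lower bounds are stated in terms of $\omega(\kappa)$, so they are superquadratic exactly when the corresponding rectangular product is. Chen [9] quotes a preprint asserting $\omega=9/4$. We have not checked that claim and do not use it. If it holds, Corollary 12 separates deterministic cost $\Omega(N^{9/4})$ from randomized cost $N^{2+o(1)}$.

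The restriction to exact real arithmetic matters to the proof. The inputs (3) have arbitrarily large entries that almost cancel, so we obtain no lower bound for integers of bounded length or for well-conditioned factors. We also leave open whether, for $\theta<1$, the problem in Theorem 13 becomes easier when only the total Frobenius error is prescribed.

## References

[1] A. Abboud, K. Bringmann, N. Fischer, and M. Künnemann, *The time complexity of fully sparse matrix multiplication*, SODA, 2024.

[2] W. Baur and V. Strassen, *The complexity of partial derivatives*, Theoret. Comput. Sci. **22** (1983), 317–330.

[3] H. Bennett, K. Gajulapalli, A. Golovnev, and E. Warton, *Matrix multiplication verification using coding theory*, arXiv:2309.16176.

[4] H. Bennett, K. Gajulapalli, A. Golovnev, and E. Warton, *Output-sparse matrix multiplication using compressed sensing*, arXiv:2508.10250.

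[5] D. Bini, *Relations between exact and approximate bilinear algorithms. Applications*, Calcolo **17** (1980), 87–97.

[6] K. Bringmann, N. Fischer, and V. Nakos, *Robustifying sparse matrix multiplication*, arXiv:2607.01427.

[7] P. Bürgisser, M. Clausen, and M. A. Shokrollahi, *Algebraic Complexity Theory*, Springer, 1997.

[8] P. Bürgisser, M. Karpinski, and T. Lickteig, *On randomized algebraic test complexity*, technical report, 1992.

[9] X. Chen, *Deterministic verification and computation of real matrix products have the same arithmetic exponent*, arXiv:2611.34814.

[10] A. Cohen, W. Dahmen, and R. DeVore, *Compressed sensing and best k-term approximation*, J. Amer. Math. Soc. **22** (2009), 211–231.

[11] D. Coppersmith, *Rectangular matrix multiplication revisited*, J. Complexity **13** (1997), 42–49.

[12] R. DeVore, *Deterministic constructions of compressed sensing matrices*, J. Complexity **23** (2007), 918–925.

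[13] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc. **37** (1962), 10–16.

[14] A. C. Gilbert, M. J. Strauss, J. A. Tropp, and R. Vershynin, *One sketch for all: fast algorithms for compressed sensing*, STOC, 2007.

[15] O. Graia, *Optimal deterministic fully sparse matrix multiplication*, arXiv:2608.18496.

[16] V. Guruswami, C. Umans, and S. Vadhan, *Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes*, J. ACM **56** (2009).

[17] P. Hartman and L. Nirenberg, *On spherical image maps whose Jacobians do not change sign*, Amer. J. Math. **81** (1959), 901–920.

[18] P. Indyk, *Explicit constructions for compressed sensing of sparse signals*, SODA, 2008.

[19] M. A. Iwen and C. V. Spencer, *A note on compressed sensing and the complexity of matrix multiplication*, Inform. Process. Lett. **109** (2009), 468–471.

[20] B. Li, *Semidirect sums of tensors and the matrix multiplication exponent*, arXiv:2611.04175.

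[21] Y. Li, H. L. Nguyen, and D. P. Woodruff, *Turnstile streaming algorithms might as well be linear sketches*, STOC, 2014.

[22] G. Lotti and F. Romani, *On the asymptotic complexity of rectangular matrix multiplication*, Theoret. Comput. Sci. **23** (1983), 171–185.

[23] OpenAI, *An upper bound of 9/4 for the matrix multiplication exponent*, preprint, 2026.

[24] R. Pagh, *Compressed matrix multiplication*, ACM Trans. Comput. Theory **5** (2013).

[25] P. Uznański, *Rectangular matrix multiplication from polynomial products*, arXiv:2610.10494.
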